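# A Sharp Noise Threshold for the Joint Inference of Random Time Delay Boolean Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean models of gene regulation are usually fitted one target gene at a time. Yet all targets respond to the same input state, so their outputs carry information about the errors made in recording it. This study determines when that information matters.

We consider the time delay Boolean networks of Chueh and Lu with $n$ genes, each having $K$ random regulators and a random truth table, for large $K$ and $n\ge K^{10}$. Inputs are uniform, a gene whose prerequisite holds responds with probability $1/2$, and every input and output entry is misclassified with a known probability $0<p<1/2$. The aim is to find, for most genes, the regulators, the type of relation and most of the truth table.

We give an explicit threshold $p_c$. For $p<p_c$, $O(2^K\log^2K+K\log K\log n)$ state transition pairs suffice, which is within a factor $O(\log^2K)$ of the counting bound $\Omega(2^K+K\log n)$. For $p>p_c$, the counting bound must be multiplied by the exponential factor $(p^2+(1-p)^2)^{-K}$. Gene-by-gene procedures pay this factor at every $p$. Above the threshold, when $n\to\infty$ and then $K\to\infty$, a gene-by-gene procedure is optimal even in its leading constant, which we compute. The results concern sample size; the joint procedure is not computationally efficient.

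## Introduction

Expression experiments are costly, so a basic question about any model of gene regulation is how many experiments are needed to fit it. For the Boolean networks of Kauffman [1], Akutsu, Miyano and Kuhara [2] showed that $O(\log n)$ random state transition pairs determine a network of $n$ genes with bounded indegree $K$. Chueh and Lu [3] extended this to time delay Boolean networks, in which a Boolean function may be only a prerequisite for its target. For error-free data they gave an upper bound of order $4^KK\log n$ and a counting lower bound $\Omega(2^K+K\log n)$. They also proposed a model in which both inputs and outputs are misclassified, together with a $p$-score method for fitting it. Their analysis of sample size does not treat misclassification.

Noise has been studied in several related settings. Akutsu, Miyano and Kuhara [4] allowed a gene to disobey its rule with small probability. Errors in the inputs are called attribute noise in learning theory. Bshouty, Jackson and Tamon [5] gave upper and lower bounds for learning one function under such noise, and Arpe and Reischuk [6] treated functions of few variables. Schober et al. [7] used Fourier coefficients to detect the regulators of each gene from noisy measurements. All of these works fit each target separately. Input errors are then expensive, because the chance that all $K$ regulators are recorded correctly is exponentially small in $K$.

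The closest work we know that treats a whole sparse system at once is in coding theory. Cluzeau and Tillich [8] gave a lower bound on the number of noisy codewords needed to identify an unknown code, and showed that for low-density parity-check codes this number is logarithmic in the length. Our rules are nonlinear and may respond at random, and our concern is the dependence on $K$.

In this study we ask how far the bounds of [3], and its gene-by-gene approach, can be improved under misclassification. The input and output of a network form a word of an error-correcting code, but that code is the unknown object. We show that, below the noise level at which a known random network could correct its own inputs, one pair with error-free inputs is worth only $O(\log K)$ noisy pairs. Above that level, the other genes give no help to leading order.

### Random Time Delay Boolean Network

The *rule* of gene $i$ is a triple $R_i=(S_i,f_i,\tau_i)$. Here $S_i$ is a set of $K$ regulators, $f_i$ is a Boolean function of them, and $\tau_i$ is one of the three relations of [3] listed in Table 1. As in the simulation of [3], a gene whose prerequisite holds is on or off according to an independent fair coin.

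An experiment draws a uniform input $X\in\{0,1\}^n$ and generates the output. Each of the $2n$ entries is then flipped independently with probability $p\in(0,1/2)$. We call the result $(X^*,Y)$ a *recorded pair*. We call $(X,Y)$ a *clean pair*; clean pairs are used only in the analysis. Experiments are independent given the network.

Put $B_i=f_i(X_{S_i})$, and let $W_\tau(y\mid b)$ be the probability that $Y_i=y$ given $B_i=b$ and $\tau_i=\tau$. For a rule $r=(S,f,\tau)$ write $\phi_r(x)=W_\tau(1\mid f(x_S))$. Let $\rho=1-2p$.

**Table 1. The three relations.** The constants $\kappa_\tau$ are used in Proposition 7 and Theorem 3.

| Relation $\tau$ | Output if $f=0$ | Output if $f=1$ | $W_\tau(1\mid0)$ | $W_\tau(1\mid1)$ | $\kappa_\tau$ |
|---|---|---|---|---|---|
| $f\sim v$ | 0 | 1 | $p$ | $1-p$ | $\rho^2$ |
| $f\prec v$ | 0 | fair coin | $p$ | $1/2$ | $\rho^2/(4-\rho^2)$ |
| $f\prec\bar v$ | 1 | fair coin | $1-p$ | $1/2$ | $\rho^2/(4-\rho^2)$ |

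In the random network $R=(R_1,\dots,R_n)$, all the $S_i$, $f_i$ and $\tau_i$ are independent. The sets and functions are uniform. The three relations have probabilities $1-\lambda$, $\lambda/2$ and $\lambda/2$, for a fixed $\lambda\in[0,1]$. Thus $\lambda=0$ is Kauffman's model, and $\lambda=2/3$ gives equal weight to all rules counted in the lower bound of [3]. An inference procedure knows $n,K,p$ and $\lambda$.

For fixed $K$ and large $n$, some functions will ignore some of their regulators, so not every rule can be found. Fix $\varepsilon\in(0,1/10]$. A gene is *recovered* if its estimated regulators and relation are correct and at most $\varepsilon2^K$ entries of its estimated truth table are wrong. Let $m^*$ be the least number of recorded pairs with which some procedure recovers an expected fraction at least $1-\varepsilon$ of the genes.

A procedure is *gene-by-gene* if its estimate of $R_i$ uses only the recorded inputs of all genes and the recorded outputs of gene $i$. The $p$-scores of a target in [3] are computed from these data alone. Let $m^*_{\rm gene}$ be the corresponding sample size for such procedures.

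### The Noise Threshold

Logarithms are natural, and $h$ is the binary entropy function. Put

$$a=p^2+(1-p)^2=\frac{1+\rho^2}{2},\qquad M=2^K+K\ln n .$$

For $K\ge2$ a gene has $3\binom nK2^{2^K}\le e^M$ possible rules. The information that one recorded output carries about the value of its function is

$$C=I(B_i;Y_i\mid\tau_i)=(1-\lambda)\bigl(\ln2-h(p)\bigr)+\lambda\Bigl(h\bigl(\tfrac14+\tfrac p2\bigr)-\frac{h(p)+\ln2}{2}\Bigr).$$

As a function of $p$, this is continuous, positive at $0$ and zero at $1/2$. It is nonincreasing by the data processing inequality. Hence the equation

$$C=h(p) \tag{1}$$

has a unique solution $p_c\in(0,1/2)$. Table 2 summarizes the results.

**Table 2. Sample sizes for fixed $p,\lambda,\varepsilon$, large $K$ and $n\ge K^{10}$.**

| | $p<p_c$ | $p>p_c$ |
|---|---|---|
| $m^*$ | $\Omega(M)$ and $O(2^K\ln^2K+K\ln K\ln n)$ | at least $a^{-K}M/2$ |
| $m^*_{\rm gene}$ | at least $a^{-K}M/2$ | at least $a^{-K}M/2$ |

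When $n$ is large in terms of $K$, Theorem 3 shows that the three exponential bounds have the right order and gives the leading constant.

Several ingredients are borrowed. The first-moment estimates are of the kind used for spin-glass codes [9], and codes built from random nonlinear gates were studied in [10]. Removing noise by predicting a noisy symbol from its context is the idea behind universal denoising and filtering [11,12]. The chain-rule bound on the error of Bayesian prediction is standard [13]. Proposition 4 compares the effects of two parameters and integrates along a line, a device familiar from percolation [14]. The conditions indexed by subsets of regulators in the gene-by-gene algorithm come from the theory of support recovery [15]. We use the basic inequalities of information theory [16] and Hoeffding's inequality without further reference.

## Methods

### Gene-by-Gene Identification Algorithm

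For a rule $r=(S,f,\tau)$, let $P_r$ be the distribution of $(X^*_S,Y_i)$ when $R_i=r$. This is a table with $2^{K+1}$ cells.

Since the misclassification matrix is invertible, $P_r$ determines $\phi_r$. A nonconstant $\phi_r$ determines $\tau$ through its two values, and then determines $f$. Thus **a rule with nonconstant $f$ is the only rule on $S$ with table $P_r$**.

For $J\subseteq S$, let $I_J(r)=I(X^*_J;Y_i\mid X^*_{S\setminus J})$, computed under $P_r$. Given $m$ pairs, the algorithm accepts $r$ for gene $i$ if both of the following hold:

- The observed frequency of every cell is within $m^{-1/3}$ of its probability under $P_r$.
- $mI_J(r)\ge|J|\ln n+m^{3/4}$ for every nonempty $J\subseteq S$.

It returns the accepted rule if there is exactly one, and an arbitrary rule otherwise.

### Joint Identification Algorithm

Suppose $p<p_c$, and put $\gamma=(C-h(p))/2>0$. Divide the genes into $q=\lceil2/\gamma\rceil$ blocks, each of size at most $\gamma n$. For a recorded pair and a gene $j$ in block $T$, define the *context*

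$$V_j=\bigl(Y,\ X^*_{T^c},\ (X^*_k)_{k\in T,\,k<j}\bigr).$$

Given earlier data $D$, the *corrected input* $\hat X$ is defined by

$$w_j=\Pr(X_j=1\mid D,V_j),\qquad \hat X_j=\mathbf 1\{w_j>1/2\}. \tag{2}$$

This probability averages over the unknown network, so it is a function of the data.

Call a network *admissible* if at most $n/K$ of its edges leave genes of outdegree greater than $2K$. The algorithm uses integers $\Lambda=O(\ln K)$ and $N=O(2^K\ln K+K\ln n)$, specified in Propositions 4 and 5.

1. Let $D$ consist of $(2\Lambda+1)N$ recorded pairs.
2. Take $N$ further recorded pairs and compute their corrected inputs $\hat X^1,\dots,\hat X^N$ by (2).
3. Return an admissible network $\hat R$ minimizing
$$\frac1{nN}\sum_{i=1}^n\sum_{t=1}^N\bigl(Y_i^t-\phi_{\hat R_i}(\hat X^t)\bigr)^2. \tag{3}$$

## Results and Discussion

### Theoretical Results

Throughout, $p,\lambda,\varepsilon$ are fixed, $K$ is sufficiently large in terms of them, and $n\ge K^{10}$. Constants depend only on $p,\lambda,\varepsilon$, unless they carry the subscript $K$. The symbol $o(1)$ refers to $K\to\infty$, uniformly in $n$. We write $|x-x'|$ for Hamming distance and set

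$$\delta=K^{-3/2}.$$

Note that $K\delta=o(1)$ and $n^{2/3}=o(\delta^2n)$.

We begin with a single experiment. Let $Q_\tau(y)=\frac12\bigl(W_\tau(y\mid0)+W_\tau(y\mid1)\bigr)$, and define

$$L(x)=\prod_{i=1}^n\frac{W_{\tau_i}(Y_i\mid f_i(x_{S_i}))}{Q_{\tau_i}(Y_i)},\qquad \ell_i=\frac{W_{\tau_i}(Y_i\mid B_i)}{Q_{\tau_i}(Y_i)},\qquad \psi(s)=E\ln(1-s+s\ell_1).$$

We have $p\le\ell_i\le2$ and $\psi(1)=C$. Let $\mathcal G$ be the $\sigma$-field generated by $X$, $X^*$ and all the triples $(\tau_i,B_i,Y_i)$. The probability that $x$ and $X$ agree on a uniform $K$-set is

$$s_x=\binom{n-|x-X|}{K}\Big/\binom nK\le\Bigl(1-\frac{|x-X|}{n}\Bigr)^K.$$

**Proposition 1.** *There is a constant $c_1>0$ such that $\psi(s)\le\min\{s,\ C-c_1(1-s)^2\}$ on $[0,1]$. Moreover, there is an event $\mathcal E\in\mathcal G$ with $\Pr(\mathcal E^c)\le26e^{-2n^{1/3}}$ on which $|X-X^*|=pn+O(n^{2/3})$ and, for every $x$,*

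$$E[L(x)\mid\mathcal G]=\exp\bigl(n\psi(s_x)+O(n^{2/3})\bigr). \tag{4}$$

*Equation (4) remains true if one factor is omitted from $L$.*

(Proof) Since $\ell_1\le2$, we have $\psi(s)\le s$. Also $E[1/\ell_1]=1$, so $\psi'(1)=0$, while $\psi''(s)\le-E(\ell_1-1)^2/4<0$. Taylor's formula gives the second bound.

Given $X$, the bit $B_i$ is fair and independent of $S_i$. Hence, given $\mathcal G$, the pairs $(S_i,f_i)$ are independent, each $S_i$ is uniform, and the entries of $f_i$ other than the one at $X_{S_i}$ are fair bits. The $i$th factor of $L(x)$ equals $\ell_i$ if $x_{S_i}=X_{S_i}$, and has conditional mean 1 otherwise. Therefore

$$E[L(x)\mid\mathcal G]=\prod_i(1-s_x+s_x\ell_i).$$

The triples $(\tau_i,B_i,Y_i)$ are independent and identically distributed, with at most 12 values. Let $\mathcal E$ be the event that the counts of these values, and also $|X-X^*|$, are within $n^{2/3}$ of their means. Hoeffding's inequality bounds $\Pr(\mathcal E^c)$. Every factor of the last product lies in $[p,2]$, which gives (4) and the final statement. ∎

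The next proposition says that below the threshold a known network corrects its inputs, even when one block of them is hidden.

**Proposition 2.** *Let $p<p_c$, and let $T$ be a fixed set of at most $\gamma n$ genes. If $X'$ is drawn from the conditional distribution of $X$ given $(R,Y,X^*_{T^c})$, then $E|X-X'|\le2\delta n$.*

(Proof) Put $\mu(x)=\Pr(X=x\mid X^*_{T^c})$. The distribution of $X'$ is proportional to $\mu(x)L(x)$. Since $L(X)=\prod_i\ell_i$ is $\mathcal G$-measurable,

$$\Pr\bigl(|X-X'|>\delta n\mid\mathcal G\bigr)\le\sum_{x:\,|x-X|>\delta n}\frac{\mu(x)\,E[L(x)\mid\mathcal G]}{\mu(X)L(X)}. \tag{5}$$

On $\mathcal E$ we have

$$L(X)=e^{nC+O(n^{2/3})},\qquad \mu(X)\ge e^{-n(h(p)+\gamma)-O(n^{2/3})}.$$

Write $|x-X|=un$. If $u\ge K^{-1/2}$, then $\psi(s_x)\le e^{-\sqrt K}$. Since $\sum_x\mu(x)=1$ and $C-h(p)=2\gamma$, these terms of (5) add up to at most

$$\exp\bigl(n(e^{-\sqrt K}-\gamma)+O(n^{2/3})\bigr)\le e^{-\delta n}.$$

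Now fix $u$ with $\delta<u<K^{-1/2}$. There are at most $(e/\delta)^{un}$ points at this distance, and each has $\mu(x)/\mu(X)\le p^{-un}$. Furthermore,

$$(1-s_x)^2\ge(1-e^{-Ku})^2\ge\tfrac14\min(1,Ku)^2\ge\tfrac14u\sqrt K.$$

By Proposition 1, these terms add up to at most

$$\exp\Bigl(un\Bigl[\ln\frac e{p\delta}-\frac{c_1\sqrt K}4\Bigr]+O(n^{2/3})\Bigr)\le e^{-\delta n}.$$

Hence $\Pr(|X-X'|>\delta n)\le\Pr(\mathcal E^c)+(n+1)e^{-\delta n}\le\delta$, which proves the claim. ∎

We next remove the assumption that the network is known. Either a new pair is informative about the network, or its input can already be corrected.

**Proposition 3.** *Let $p<p_c$, and let $D$ consist of any fixed numbers of recorded and clean pairs. The corrected input of a new recorded pair satisfies*

$$E|\hat X-X|\le c_2\bigl(I(R;X^*,Y\mid D)+\delta n\bigr),\qquad c_2=8q/\rho^2 .$$

(Proof) Fix a block $T$. For $j\in T$ let $u_j=\Pr(X_j=1\mid R,D,V_j)$. The flip of entry $j$ is independent of $(R,D,V_j,X_j)$. So the probability that $X_j^*=1$ is $p+\rho u_j$ given $(R,D,V_j)$, and is $p+\rho w_j$ given $(D,V_j)$. Pinsker's inequality and the chain rule yield

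$$2\rho^2\sum_{j\in T}E(u_j-w_j)^2\le\sum_{j\in T}I(R;X_j^*\mid D,V_j)\le I(R;X^*,Y\mid D).$$

The vector $X'$ of Proposition 2 can be generated from $(R,V_j)$ and independent randomness. Since the conditional mean minimizes squared error,

$$\sum_{j\in T}E(X_j-u_j)^2\le E|X-X'|\le2\delta n.$$

Finally,

$$\Pr(\hat X_j\ne X_j)\le4E(X_j-w_j)^2=4E(X_j-u_j)^2+4E(u_j-w_j)^2.$$

Summing over $j\in T$ and then over the $q$ blocks completes the proof. ∎

Let $H(m,k)$ be the conditional entropy of $R$ given $m$ recorded pairs and $k$ further clean pairs. The following exchange of clean pairs for recorded pairs is the main step.

**Proposition 4.** *Let $p<p_c$ and $\Lambda=\lceil1+c_2\ln(1/\delta)\rceil$. For every integer $N\ge1$,*

$$H\bigl((\Lambda+1)N,0\bigr)\le H(0,N)+\Lambda N\delta n+\Lambda^2n .$$

(Proof) Let $D$ consist of $m$ recorded and $k$ clean pairs. The information in one more recorded pair is

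$$\Delta(m,k)=H(m,k)-H(m+1,k)=H(X^*,Y\mid D)-H(X^*,Y\mid R).$$

The last expression shows that $\Delta(m,k)$ is nonincreasing in $m$. Also $0\le\Delta(m,k)\le n$, because $X^*$ is independent of $(R,D)$ and $Y$ has $n$ bits.

For a random binary vector $Z$ of length $n$, comparison with the distribution $\delta^{|z|}/(1+\delta)^n$ gives $H(Z)\le E|Z|\ln(1/\delta)+\delta n$. Apply this to $Z=X\oplus\hat X$ and use Proposition 3. The information in one more clean pair is then

$$\begin{aligned}H(m,k)-H(m,k+1)&\le\Delta(m,k)+H(X\mid D,X^*,Y)\\&\le\Delta(m,k)+H(X\oplus\hat X)\\&\le\Lambda\bigl(\Delta(m,k)+\delta n\bigr).\end{aligned}$$

On the other hand, monotonicity gives $H(m,k)-H(m+\Lambda,k)\ge\Lambda\Delta(m+\Lambda,k)$. Subtracting,

$$H(m+\Lambda,k)\le H(m,k+1)+\Lambda\delta n+\Lambda\bigl[\Delta(m,k)-\Delta(m+\Lambda,k)\bigr]. \tag{6}$$

The bracket need not be small for an individual $m$, but it telescopes:

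$$\sum_{m=t}^{t+N-1}\bigl[\Delta(m,k)-\Delta(m+\Lambda,k)\bigr]=\sum_{m=t}^{t+\Lambda-1}\bigl[\Delta(m,k)-\Delta(m+N,k)\bigr]\le\Lambda n.$$

Put $\bar H(t,k)=\frac1N\sum_{m=t}^{t+N-1}H(m,k)$. Averaging (6) gives

$$\bar H(t+\Lambda,k)\le\bar H(t,k+1)+\Lambda\delta n+\Lambda^2n/N.$$

Applying this $N$ times, we obtain

$$\bar H(\Lambda N,0)\le\bar H(0,N)+\Lambda N\delta n+\Lambda^2n.$$

The proposition follows because $H(m,k)$ is nonincreasing in $m$. ∎

To bound $H(0,N)$, define a distance between rules by $d(r,r')=\Pr(\phi_r(X)\ne\phi_{r'}(X))$. Call a rule *regular* if flipping any one regulator changes $f$ on at least a quarter of the inputs. Each regulator gives $2^{K-1}$ disjoint pairs of table entries, so Hoeffding's inequality shows that

$$\Pr(R_i\text{ is not regular})\le K\exp(-2^{K-4}). \tag{7}$$

**Proposition 5.** *(a) If $r$ is regular and $d(r,r')<1/8$, then $r'$ has the same regulators and relation as $r$, and $d(r,r')$ is the fraction of table entries on which they differ.*

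*(b) Let $N=\lceil c_3(2^K\ln K+K\ln n)\rceil$, where $c_3$ is a sufficiently large constant. Then $H(0,N)\le N\delta n$.*

(Proof) (a) Suppose a regulator $j$ of $r$ is not a regulator of $r'$. Whenever flipping $j$ changes $f$, the functions $\phi_r$ and $\phi_{r'}$ disagree at one of the two inputs involved. Hence $d(r,r')\ge1/8$. Both rules have $K$ regulators, so their sets must coincide.

If the relations differ, then by Table 1 one of the two values of $\phi_r$ is never taken by $\phi_{r'}$. Regularity implies that each value of $\phi_r$ has probability at least $1/8$, so again $d(r,r')\ge1/8$. The last assertion is now immediate.

(b) Let $\mathcal L_r$ be the likelihood of $N$ clean observations of $(X,Y_i)$ under the rule $r$. Distinct values of $\phi$ differ by at least $\rho/2$. So for some constant $c>0$, the Hellinger affinity satisfies

$$E_r\sqrt{\mathcal L_{r'}/\mathcal L_r}\le\bigl(1-c\,d(r,r')\bigr)^N\le e^{-cNd(r,r')}.$$

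Given $\tau_i$, the rule is uniform. Let the sums below run over rules $r'$ with relation $\tau_i$. By Jensen's inequality, the conditional entropy of $R_i$ given $\tau_i$ and these observations is

$$E\ln\sum_{r'}\frac{\mathcal L_{r'}}{\mathcal L_{R_i}}\le2E\ln\sum_{r'}\sqrt{\frac{\mathcal L_{r'}}{\mathcal L_{R_i}}}\le2E\ln\sum_{r'}e^{-cNd(R_i,r')}.$$

The last sum is always at most $e^M$. If $R_i$ is regular and $c_3\ge\max(1,8/c)$, part (a) bounds it by

$$e^{M-cN/8}+\bigl(1+e^{-cN/2^K}\bigr)^{2^K}\le2\exp(2^K/K^2).$$

Adding $\ln3$ for $\tau_i$, using (7) and summing over genes, we get

$$H(0,N)/n\le\ln12+2^{K+1}/K^2+2MK\exp(-2^{K-4})\le N\delta .\qquad∎$$

We can now bound the number of pairs needed below the threshold.

**Theorem 1.** *Let $p<p_c$, let $K$ be sufficiently large, and let $n\ge K^{10}$. Then*

$$m^*\le(2\Lambda+2)N=O\bigl(2^K\ln^2K+K\ln K\ln n\bigr).$$

*If also $n$ is sufficiently large in terms of $K$, then $O(K\ln K\ln n)$ recorded pairs suffice to find the exact rules of an expected fraction at least $1-\varepsilon$ of the genes.*

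(Proof) We analyze the joint algorithm. Since $\Lambda\le N\delta$, Propositions 4 and 5 give $H((\Lambda+1)N,0)\le3\Lambda N\delta n$. The next $\Lambda N$ pairs cannot remove more entropy than this, and $\Delta$ is nonincreasing. Therefore

$$\Delta\bigl((2\Lambda+1)N,0\bigr)\le3\delta n.$$

By Proposition 3, each input corrected in Step 2 satisfies

$$E|\hat X^t-X^t|\le4c_2\delta n. \tag{8}$$

Given an edge of $R$, its source has a $\mathrm{Bin}(n-1,K/n)$ number of other targets. By the Chernoff bound, the expected number of edges leaving genes of outdegree above $2K$ is at most $nKe^{-K/3}$. So $R$ is admissible with probability at least $1-K^2e^{-K/3}$.

Consider any admissible network, and replace the corrected inputs in (3) by the true inputs. A term changes only if one of its regulators was corrected wrongly, and it changes by at most 1. At most $n/K$ genes have a regulator of outdegree above $2K$. A wrong entry at any other regulator affects at most $2K$ terms. Thus, simultaneously for all admissible networks, (3) changes by at most

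$$\xi=\frac1K+\frac{2K}{nN}\sum_{t=1}^N|\hat X^t-X^t|.$$

By (8), $E\xi=o(1)$.

Given $R$, the observations $(X^t,Y_i^t)$ are independent. Let $\zeta_i$ be the largest deviation, over all rules $r$, of $\frac1N\sum_t(Y_i^t-\phi_r(X^t))^2$ from its conditional mean. There are at most $e^M$ rules, so Hoeffding's maximal inequality gives

$$E\zeta_i\le\sqrt{\frac{M+\ln2}{2N}}\le c_3^{-1/2}.$$

The conditional mean for $r$ exceeds that for $R_i$ by $E_X(\phi_r-\phi_{R_i})^2\ge\rho^2d(R_i,r)/4$. When $R$ is admissible, minimality of $\hat R$ therefore implies

$$\frac{\rho^2}{4n}\sum_id(R_i,\hat R_i)\le2\xi+\frac2n\sum_i\zeta_i .$$

For a sufficiently large $c_3$, it follows that

$$E\Bigl[\frac1n\sum_id(R_i,\hat R_i)\Bigr]\le\frac{8}{\rho^2\sqrt{c_3}}+o(1)\le\frac{\varepsilon^2}2.$$

By Markov's inequality and (7), the expected fraction of genes that are regular and have $d(R_i,\hat R_i)\le\varepsilon$ is at least $1-2\varepsilon/3$. By Proposition 5(a), these genes are recovered.

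For the last assertion, take $\lceil\ln n\rceil$ new pairs. For each gene, choose the rule $r$ on its estimated regulators whose table $P_r$ is closest to the new cell frequencies. For fixed $K$ there are finitely many tables, and a regular rule is the only rule on its regulators with its table. By the law of large numbers, the probability of error for each of the genes just considered tends to 0 as $n\to\infty$. Finally, $2^K\ln K\le K\ln n$ for large $n$. ∎

We turn to the lower bounds. Fix a gene $i$, and let the subscript $-i$ denote all other genes. We treat two cases together.

- **Case A.** The procedure is gene-by-gene, $p$ is arbitrary, and $U=X^*$.
- **Case B.** The procedure is arbitrary, $p>p_c$, and $U=(X^*,Y_{-i},R_{-i})$.

In Case B we thus reveal the rules of all other genes. Even then, a draw from the conditional distribution of the input is essentially no closer to the truth than in Case A.

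**Proposition 6.** *In either case, if $X'$ is drawn from the conditional distribution of $X$ given $U$, then*

$$\Pr\bigl(|X-X'|\le(1-a-\delta)n\bigr)\le e^{-K^2}.$$

(Proof) In Case A, $|X-X'|$ has distribution $\mathrm{Bin}(n,1-a)$, and Hoeffding's inequality applies.

In Case B, omit gene $i$ from $L$ and put $\mu(x)=\Pr(X=x\mid X^*)$. Let $A$ be the Hamming ball of radius $(1-a-\delta)n$ about $X$, and define

$$Z=\sum_x\mu(x)L(x),\qquad Z_A=\sum_{x\in A}\mu(x)L(x).$$

The variable $Z$ is the likelihood ratio of $Y_{-i}$, given $(X^*,R_{-i})$, against $\prod_{k\ne i}Q_{\tau_k}$. Hence $E[1/Z]=1$ and $\Pr(Z<e^{-n^{2/3}})\le e^{-n^{2/3}}$. Consequently

$$\Pr(X'\in A)=E[Z_A/Z]\le\Pr(\mathcal E^c)+e^{-n^{2/3}}+e^{n^{2/3}}E[Z_A\mathbf 1_{\mathcal E}]. \tag{9}$$

We bound $E[Z_A\mid\mathcal G]$ on $\mathcal E$. Since $h(p)>C$, we can choose a constant $\theta\in(0,1/2)$ with

$$h(\theta)+\theta\ln(1/p)\le(h(p)-C)/2.$$

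At most $e^{nh(\theta)}$ points lie within distance $\theta n$ of $X$. Each has $\psi(s_x)\le C$ and $\mu(x)\le p^{-\theta n}e^{-nh(p)+O(n^{2/3})}$. By (4), their total contribution is at most

$$\exp\bigl(-n(h(p)-C)/2+O(n^{2/3})\bigr).$$

Every other point has $\psi(s_x)\le(1-\theta)^K=o(\delta^2)$. When $x$ is drawn from $\mu$, the distance $|x-X|$ is a sum of independent indicators with mean

$$2p(1-p)n+O(n^{2/3})=(1-a)n+o(\delta n).$$

Hoeffding's inequality gives $\mu(A)\le e^{-\delta^2n}$. Combining the two ranges, $E[Z_A\mid\mathcal G]\le e^{-\delta^2n/2}$ on $\mathcal E$. Substituting this in (9) and using $n\ge K^{10}$ proves the proposition. ∎

For $|u|\le1$, let $g_\tau(u)$ be the Kullback–Leibler divergence of the distribution

$$\tfrac{1+u}2W_\tau(\cdot\mid1)+\tfrac{1-u}2W_\tau(\cdot\mid0)$$

from $Q_\tau$. All probabilities involved lie in $[p,1-p]$, so Taylor's formula gives

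$$g_\tau(u)=\frac{\kappa_\tau}2u^2+O(|u|^3),\qquad \kappa_\tau=\frac{(W_\tau(1\mid1)-W_\tau(1\mid0))^2}{4Q_\tau(0)Q_\tau(1)}. \tag{10}$$

The values $\kappa_\tau\le1$ are those in Table 1.

**Proposition 7.** *In either case, an estimate $\hat R_i$ based on $m$ recorded pairs satisfies*

$$I(R_i;\hat R_i\mid\tau_i=\tau)\le(1+o(1))\,m\,\frac{\kappa_\tau}{2}\,a^K$$

*for each relation $\tau$ of positive probability.*

(Proof) Condition on $\tau_i=\tau$. In Case B we may also condition on $R_{-i}$, which is independent of $R_i$. The experiments are then independent given $R_i$, and $R_i$ is independent of $(X,U)$. Hence in both cases the left side is at most

$$m\,I(R_i;Y_i\mid U)\le m\,Eg_\tau(\beta),\qquad \beta=\sum_z\nu(z)\bigl(2f_i(z)-1\bigr),$$

where $\nu$ is the conditional distribution of $X_{S_i}$ given $(U,S_i)$.

The signs $2f_i(z)-1$ are fair, mutually independent, and independent of $\nu$. Therefore

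$$E\beta^2=E\sum_z\nu(z)^2,\qquad E\beta^4\le3E\Bigl(\sum_z\nu(z)^2\Bigr)^2\le3E\sum_z\nu(z)^3 .$$

Now $E\sum_z\nu(z)^k$ is the probability that $k$ independent draws from the distribution of $X$ given $U$ agree on $S_i$. The set $S_i$ is uniform and independent of these draws, and any two draws are distributed as $(X,X')$. Proposition 6 gives

$$E\beta^2\le(a+\delta)^K+e^{-K^2}=(1+o(1))a^K.$$

For three binary vectors, the number of coordinates at which they are not all equal is half the sum of their pairwise distances. Since $(3a-1)/2<a$,

$$E\beta^4\le3\Bigl(\frac{3a-1+3\delta}2\Bigr)^K+9e^{-K^2}=o(a^K).$$

The Cauchy–Schwarz inequality gives $E|\beta|^3=o(a^K)$, and (10) completes the proof. ∎

**Theorem 2.** *Let $K$ be sufficiently large and $n\ge K^{10}$.*

*(a) For every fixed $p\in(0,1/2)$, $\ m^*_{\rm gene}\ge\frac12a^{-K}(2^K+K\ln n)$.*

*(b) If $p>p_c$, then $m^*\ge\frac12a^{-K}(2^K+K\ln n)$.*

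*(c) If $p<p_c$, then $m^*\ge(2^K+K\ln n)\big/\bigl(4(C-h(p))\bigr)$.*

(Proof) Among the rules with a given relation, a fixed estimate recovers a fraction at most

$$\binom nK^{-1}\exp\bigl(-2^K(\ln2-h(\varepsilon))\bigr)\le e^{-M/3}.$$

Let $\pi_i$ be the probability that gene $i$ is recovered. Fano's inequality gives

$$I(R_i;\hat R_i\mid\tau_i)\ge\pi_iM/3-\ln2. \tag{11}$$

For a successful procedure the average of the $\pi_i$ is at least $0.9$. Proposition 7 then yields $0.3M-\ln2\le(1+o(1))\,m\,a^K/2$, which proves (a) and (b).

For (c), let $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$. Inequality (11) also holds conditionally on $\boldsymbol\tau$. The rules are independent given $\boldsymbol\tau$, and the experiments are independent given $R$. Summing over genes therefore gives

$$n(0.3M-\ln2)\le m\,I(R;Y\mid X^*,\boldsymbol\tau).$$

By the chain rule,

$$\begin{aligned}I(R;Y\mid X^*,\boldsymbol\tau)&=I(R,X;Y\mid X^*,\boldsymbol\tau)-I(X;Y\mid X^*,R)\\&\le nC-nh(p)+H(X\mid X^*,Y,R).\end{aligned}$$

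Proposition 2 with $T=\emptyset$ bounds the last entropy by $nh(2\delta)=o(n)$. This proves (c). ∎

The last theorem shows that above the threshold joint inference cannot even improve the leading constant. Let $\kappa$ be the smallest $\kappa_\tau$ among relations of positive probability, and put

$$\alpha_*=\frac2\kappa=\begin{cases}2/\rho^2,&\lambda=0,\\ 2(4-\rho^2)/\rho^2,&\lambda>0.\end{cases}$$

**Theorem 3.** *Fix $p\in(0,1/2)$ and $\alpha>0$, and take $m=\lceil\alpha\,a^{-K}K\ln n\rceil$ recorded pairs. Let $n\to\infty$ and then $K\to\infty$.*

*(a) If $\alpha>\alpha_*$, the expected fraction of genes whose rule is found exactly by the gene-by-gene algorithm tends to 1.*

*(b) If $\alpha<\alpha_*$, the expected fraction of genes whose regulator set is found stays bounded away from 1 for every gene-by-gene procedure. When $p>p_c$, this holds for every procedure.*

(Proof) For (b), consider a gene whose relation has $\kappa_\tau=\kappa$. By Fano's inequality and Proposition 7, its regulator set is found with probability at most

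$$\frac{(1+o(1))\,m\kappa a^K/2+\ln2}{\ln\binom nK}.$$

In the stated limit this tends to $\alpha/\alpha_*<1$. Such genes form a fixed positive expected fraction of the network.

For (a), we first show that with probability $1-o(1)$,

$$I_J(R_i)\ge(1-o(1))\,\frac{|J|}{K}\cdot\frac\kappa2\,a^K\quad\text{for all nonempty }J\subseteq S_i. \tag{12}$$

Let $\sigma=2f_i-1$ and $\beta_J=E[\sigma(X_{S_i})\mid X^*_{S_i\setminus J}]$, with the rule held fixed. Norms below are taken over the uniform vector $X^*$. In terms of the Fourier–Walsh coefficients of $\sigma$,

$$\|\beta_J\|_2^2=\sum_{F\subseteq S_i\setminus J}\rho^{2|F|}\hat\sigma(F)^2 .$$

This is a quadratic form in $2^K$ independent signs, with nonzero eigenvalues $2^{-K}\rho^{2|F|}$. Its mean is $a^K(2a)^{-|J|}$. Its variance is at most twice the sum of the squared eigenvalues, hence at most

$$2a^{2K}\Bigl(\frac{1+\rho^4}{(1+\rho^2)^2}\Bigr)^K.$$

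There are $e^{o(K)}$ sets $J$ of size at most $\lceil\sqrt K\rceil$. By Chebyshev's inequality, with probability $1-o(1)$ each of the corresponding forms is within $a^K/K$ of its mean.

Each value of $\beta_\emptyset$ is a weighted sum of independent signs with variance $a^K$. So $E\|\beta_\emptyset\|_3^3=O(a^{3K/2})$. With probability $1-o(1)$ we thus have $\|\beta_J\|_3^3\le\|\beta_\emptyset\|_3^3=o(a^K)$ for all $J$. For $|J|\le\lceil\sqrt K\rceil$, equation (10) now gives

$$I_J(R_i)=E_{X^*}g_{\tau_i}(\beta_\emptyset)-E_{X^*}g_{\tau_i}(\beta_J)=\frac{\kappa_{\tau_i}}2a^K\bigl(1-(2a)^{-|J|}+o(1)\bigr).$$

Since $2a>1$, the bracket exceeds $|J|/K$ for these nonempty sets, and it is $1-o(1)$ when $|J|=\lceil\sqrt K\rceil$. As $I_J$ is nondecreasing in $J$, this proves (12).

Now fix a large $K$ and a true rule satisfying (12), and let $n\to\infty$. Since $\alpha>\alpha_*$, the true rule meets the second acceptance condition for large $n$. It meets the first with probability tending to 1. Its function is nonconstant by (12), so with probability tending to 1 every other rule on $S_i$ fails the first condition.

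It remains to consider a rule $r=(S,f,\tau)$ with $J=S\setminus S_i\ne\emptyset$. The entries $X^*_J$ are fair bits independent of $(X^*_{S\setminus J},Y_i)$. Hence the product

$$\prod_{t=1}^m\frac{P_r(Y_i^t\mid X_S^{*t})}{P_r(Y_i^t\mid X_{S\setminus J}^{*t})}$$

has mean 1. If $r$ is accepted, the logarithm of this product is at least

$$mI_J(r)-O_K(m^{2/3})\ge|J|\ln n+m^{3/4}/2.$$

By Markov's inequality, $r$ is accepted with probability at most $n^{-|J|}e^{-m^{3/4}/2}$. There are $O_K(n^j)$ rules with $|J|=j$, so the probability that any of them is accepted tends to 0. ∎

### Numerical Values of the Threshold

Table 3 gives the solution of (1) for three mixtures of relations. Its last column is the base of the exponential factor that becomes unavoidable as $p$ crosses the threshold.

**Table 3. Approximate thresholds.**

| Fraction $\lambda$ of prerequisite relations | $p_c$ | $1/a$ at $p_c$ |
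|---|---|---|
| 0 | 0.1100 | 1.24 |
| 2/3 | 0.0640 | 1.14 |
| 1 | 0.0365 | 1.08 |

The value $p=0.05$ used in the simulation of [3] lies below the threshold when $\lambda=2/3$ and above it when $\lambda=1$. In both cases, gene-by-gene inference needs about $7.9\cdot(0.905)^{-K}K\ln n$ pairs in the limit of Theorem 3. Joint inference reduces this to $O(K\ln K\ln n)$ in the first case and gains nothing to leading order in the second. These are statements about large $K$; they make no prediction for the indegree 2 used in that simulation.

### Conclusions

For random time delay Boolean networks of large indegree, the counting bound of Chueh and Lu is nearly attainable under misclassification when $p<p_c$, provided that the goal is to recover most genes. No gene-by-gene procedure comes close to it. When $p>p_c$, the bound can be raised by a factor exponential in $K$, and for large $n$ fitting each gene separately is asymptotically optimal. The threshold is the point at which the information in one output equals the uncertainty in one recorded input.

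We have not closed the gap below the threshold. It is a factor $O(\ln K)$ in the term $K\ln n$ and $O(\ln^2K)$ in the term $2^K$. Joint inference at $p=p_c$ and the case of unknown $p$ are not treated. Finally, the joint algorithm averages over all networks, whereas for fixed $K$ the gene-by-gene algorithm takes $O(n^{K+1}\log n)$ time, like the method of [3]. Whether the saving of Theorem 1 can be obtained in time polynomial in $n$ remains open.
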